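\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SPES}{\textnormal{\textsc{SPE-Start}}}
\newcommand{\sstart}{s_{\mathrm{start}}}
\newcommand{\ppi}{{\boldsymbol\pi}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\qacc}{q_{\mathrm{acc}}}

\title{Undecidability in Markov Decision Processes\\ with Time-Varying Geometric Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent whose discount factor changes over time can be viewed as a sequence of players who control a Markov decision process (MDP) in turn. Gan, Hennes, Majumdar, Mandal, and Radanovic proved that it is EXPTIME-hard to decide whether some subgame perfect equilibrium of this game begins with a given action. We prove that the problem is undecidable, and in fact $\Pi^0_1$-complete. This holds for a fixed discount function that changes only once, right after the first step, and for MDPs that are fixed except for two actions. It also holds if the players may randomize. We then determine exactly which computable, eventually monotone discount functions with a rational limit below one make the problem undecidable. Finally, for step functions that satisfy the non-degeneracy assumption of Gan et al., we show that the problem is NEXPTIME-complete.
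\end{abstract}

\section{Introduction}

An agent who discounts at a constant geometric rate never wishes to revise an optimal plan. Once the rate changes with age, a plan made today may be abandoned tomorrow. Following \citet{strotz1955} and \citet{pollak1968}, such an agent is modeled as a sequence of players, one per time step, and its behavior is described by a \emph{subgame perfect equilibrium} (SPE) of their game.

\citet{gan2023} studied this game algorithmically in finite Markov decision processes (MDPs), where player $t$ discounts the whole future with a factor $g(t)$. They formalized equilibrium computation as the problem \SPES: does some SPE begin with a given action? Their main complexity result is that \SPES{} is EXPTIME-hard for \emph{down-step} functions, which equal some $\gamma$ up to a time $T$ and $0$ afterwards. The hardness comes from the length of the initial phase, as $T$ is written in binary, and they remark that it goes away when $T$ is constant.

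We show that the constant tail of $g$ causes a much greater difficulty. The players in the tail may be indifferent between many continuations that an earlier player values differently. Whether an action is optimal for that player then depends on infinitely many tie-breaking decisions, and these decisions can encode an arbitrary computation. As a result, \SPES{} is undecidable already for $T=0$, although finding \emph{one} SPE is easy in that case.

\subsection{Contributions}

\begin{itemize}
\item We prove that \SPES{} is $\Pi^0_1$-complete, that is, many-one equivalent to the non-halting problem (Theorem~\ref{thm:main}). It suffices that player $0$ has a positive discount factor and that all later players share a different one. The two factors and the number of states are fixed.

\item We give a dichotomy for computable, eventually monotone functions $g$ with a rational limit $\gamma^*<1$ (Theorem~\ref{thm:dichotomy}). The problem is undecidable for $g$ exactly when $g$ is eventually constant, $g(0)>0$, and $g$ takes a value outside $\{0,\gamma^*\}$. Every down-step function is of this kind.

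\item Gan et al.\ construct an SPE assuming that the limit of $g$ is \emph{non-degenerate}. Under this assumption, we prove that \SPES{} is NEXPTIME-complete for step functions (Theorem~\ref{thm:nexp}). Two changes of the discount factor suffice for hardness, whereas with one change the problem is in EXPTIME.
\end{itemize}

\subsection{Related Work}

The closest work is that of \citet{gan2023}, whose lower bound rests on the EXPTIME-completeness of value iteration \citep{balaji2019}. We know of no stronger earlier bound for \SPES. \citet{lattimore2014} proved that an SPE always exists and observed that different SPEs can give different utilities. \citet{bahmani2026} study several discount factors in one MDP, with social welfare as the objective.

Undecidability is known for discounted MDPs with hidden states \citep{madani2003} or a hidden transition function \citep{suilen2026}, and for constrained equilibria of stochastic multiplayer games \citep{ummels2011}. In our setting nothing is hidden and all players receive the same rewards. Constrained SPE existence in discounted-sum games is at least as hard as the target discounted-sum problem \citep{boker2015,brice2026}, which also appears in Section~\ref{sec:example}.

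Our reductions use several known ideas. Encoding computations as word correspondences is classical \citep{post1946,sipser2012}. For the infinite version see \citet{ruohonen1985} and \citet{finkel2015}, and for the exponentially bounded version see \citet{lutz2004}. Words are represented by affine maps as in \citet{paterson1970} and \citet{dube1993}. Signed coefficients become transition probabilities by the method of \citet{turakainen1969}, and indifference is created by potential-based rewards \citep{ng1999}. The additional obstacle here is that a player chooses an action separately in each state, whereas a correspondence needs a single index per step. Lemma~\ref{lem:sync} overcomes it with a penalty, similar to a big-$M$ constraint in integer programming, that enforces agreement at all times through one linear inequality.

\section{The Model}

We use the model of \citet{gan2023}. An MDP has a finite state set $S$, finite non-empty action sets $A_s$, rewards $R(s,a)$, transition probabilities $P(s,a,s')$, and a starting state $\sstart$. All input numbers are rational and written in binary. A \emph{static policy} selects an action in each state. A \emph{dynamic policy} is a sequence $\ppi=(\pi_t)_{t\ge0}$ of static policies, so actions depend on the time and the current state only. For $\eta\in[0,1)$, let
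\[
V^\ppi_{\eta,t}(s)=\mathbb E\Big[\sum_{j\ge0}\eta^jR(s_{t+j},a_{t+j})\,\Big|\,s_t=s,\ppi\Big],\qquad
Q^\ppi_{\eta,t}(s,a)=R(s,a)+\eta\sum_{s'}P(s,a,s')V^\ppi_{\eta,t+1}(s').
\]
We omit $\ppi$ when it is clear, and write $V^\pi_\eta$ and $Q^\pi_\eta$ when one static policy $\pi$ is used throughout.

\subsection{Optimality and Degenerate Points}

Let $\Pi^*_\eta$ be the set of static policies that are optimal for the constant factor $\eta$. It is non-empty, and it consists of those $\pi$ with $V^\pi_\eta(s)\ge Q^\pi_\eta(s,a)$ for all $s$ and $a$ \citep{puterman1994}. Two static policies are \emph{equivalent} if their values agree in every state for every discount factor. A factor $\eta$ is \emph{degenerate} if $\Pi^*_\eta$ contains two non-equivalent policies. The set of degenerate factors is denoted by $\Gamma$.

\subsection{The Game and the Decision Problem}

A \emph{discount function} is a convergent map $g:\mathbb N\to\mathbb Q\cap[0,1)$. Player $t$ chooses $\pi_t$ and has utility $V^\ppi_{g(t),t}(s)$ in state $s$.

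\begin{definition}[SPE and \SPES]
A dynamic policy $\ppi$ is an SPE if
\[
V^\ppi_{g(t),t}(s)=\max_{a\in A_s}Q^\ppi_{g(t),t}(s,a)\qquad\text{for all }t\in\mathbb N,\ s\in S.
\]
Given an MDP, a discount function $g$, and an action $a^\dag$, \SPES{} asks whether some SPE has $\pi_0(\sstart)=a^\dag$. We write $\SPES(g)$ for the problem in which $g$ is fixed.
\end{definition}

The condition on player $t$ does not involve earlier players. Hence, if it holds for all $t\ge T$, backward induction with any tie-breaking completes $(\pi_t)_{t\ge T}$ to an SPE.

Policies are deterministic unless stated otherwise. In the \emph{randomized variant}, $\pi_t(s)$ is a distribution over $A_s$, and we ask that $a^\dag$ have probability one. All our lower bounds hold for both variants.

\subsection{An Example with Ties}\label{sec:example}

Let $g(0)=\gamma>0$ and $g(t)=0$ for $t\ge1$. Take states $h_0,h_1$ and a zero-reward sink. In $h_k$ there are two actions, both with reward $k$, leading to $h_0$ and $h_1$ respectively. The players $t\ge1$ are indifferent between them. So in an SPE, $Y=\gamma V_{\gamma,1}(h_0)$ can be any number $\sum_{t\ge2}k_t\gamma^t$ with $k_t\in\{0,1\}$.

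Give $\sstart$ three actions. Action $a^\dag$ pays $0$ and moves to $h_0$ or the sink with equal probability. The second pays $c/2$ and moves to the sink. The third pays $-c/2$ and moves to $h_0$. Player $0$ values them at $Y/2$, $c/2$, and $Y-c/2$, so $a^\dag$ is optimal exactly when $Y=c$. Thus one decision of player $0$ imposes an exact equation on infinitely many later choices. Here the equation is an instance of the target discounted-sum problem.

\section{Undecidability of \SPES}

The known lower bound is the following.

\begin{theorem}[\citealp{gan2023}]\label{thm:gan}
\SPES{} is EXPTIME-hard for functions with $g(t)=\gamma\in(0,1)$ for $t\le T$ and $g(t)=0$ for $t>T$, where $\gamma$ and $T$ are given in binary.
\end{theorem}

Our main result strengthens it. The case $\beta=0$ below is the down-step function with $T=0$.

\begin{theorem}\label{thm:main}
Fix distinct rationals $\gamma\in(0,1)$ and $\beta\in[0,1)$. Let $g(0)=\gamma$ and $g(t)=\beta$ for $t\ge1$. Then $\SPES(g)$ is $\Pi^0_1$-complete, in both the deterministic and the randomized variant. Hardness holds for a family of MDPs that differ only in two actions of the starting state.
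\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We express a word correspondence problem through registers that choose among affine updates independently of one another. We then realize the register contents as player $0$'s value differences in an MDP in which all later players are indifferent.

\paragraph{Words.}
Consider pairs $(u_i,v_i)$ of non-empty words over the digits $\{1,\dots,D\}$. After repeating pairs if necessary, we index them by $i\in\{0,1\}^m$ with $m\ge1$. For a word $w$ and $1\le H\le\infty$, a \emph{solution for $w$ of length $H$} is a sequence of $H$ indices with
\[
u_{i_1}u_{i_2}\cdots=w\,v_{i_1}v_{i_2}\cdots.
\]
We need the following form of the classical reduction. Part (b) is used in Section~\ref{sec:nexp}. Proofs not given in the main text are in the appendix.

\begin{lemma}\label{lem:words}
\emph{(a)} For some fixed list of pairs, the set of words $w$ that have an infinite solution is $\Pi^0_1$-hard.

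\emph{(b)} There are a fixed list of pairs, a NEXPTIME-complete language $\mathcal L$, and a polynomial-time map $\xi\mapsto(w,H)$, with $H$ finite and in binary, such that the following holds. If $\xi\in\mathcal L$, then $w$ has a solution of length $H$ with $i_H=(0,\dots,0)$. If $\xi\notin\mathcal L$, then $w$ has no finite solution.
\end{lemma}

Put $N=m+7$ and fix an integer $B\ge\max\{4D+1,N^2/\gamma\}$. In particular, $B\ge4(m+1)$. For a finite or infinite word $d_1d_2\cdots$, let $\val(d_1d_2\cdots)=\sum_jd_jB^{-j}\in[0,1/4]$. The map $\val$ is injective because all digits lie strictly between $0$ and $B-1$. For finite $u$ it satisfies $\val(uv)=\val(u)+B^{-|u|}\val(v)$.

\paragraph{Registers.}
Let $X=\{b_1,\dots,b_m,x^-,x^+,y^-,y^+,e\}$ be a set of \emph{registers}. We use their names for the coordinates of a vector $z\in\mathbb R^X$, and write $\mathbf b=(b_1,\dots,b_m)$. For $i\in\{0,1\}^m$, let
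\[
d_i(\mathbf b)=\sum_{j:\,i(j)=0}b_j+\sum_{j:\,i(j)=1}(1-b_j).
\]
This function is affine, and it equals $\|i-\mathbf b\|_1$ on $[0,1]^m$. Each register $r$ has a set $F_r$ of affine functions of $z$, called its \emph{options}:
\begin{align*}
b_j&:\quad \text{the constants }0\text{ and }1,\\
x^\pm&:\quad \val(u_i)+B^{-|u_i|}x^-\pm d_i(\mathbf b)\qquad(i\in\{0,1\}^m),\\
y^\pm&:\quad \val(v_i)+B^{-|v_i|}y^-\pm d_i(\mathbf b)\qquad(i\in\{0,1\}^m),\\
e&:\quad \psi(z):=(x^+-x^-)+(y^+-y^-)+e/B.
\end{align*}
A \emph{run of length $H$} consists of distributions $\mu_{t,r}$ on $F_r$, called the \emph{choices}, and a bounded sequence $z_1,z_2,\dots$ such that
\begin{equation}\label{eq:run}
z_t(r)=\sum_{f\in F_r}\mu_{t,r}(f)\,f(z_{t+1})\qquad(r\in X,\ 1\le t\le H).
\end{equation}
If $H$ is finite, we require $z_{H+1}=0$. The run is \emph{accepting} if $f_+(z_1)\le0$ and $f_-(z_1)\le0$, where
\[
f_\pm(z)=\psi(z)\pm\big(x^--\val(w)-B^{-|w|}y^-\big).
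\]

\begin{lemma}\label{lem:sync}
If there is an accepting run of length $H$, then $w$ has a solution of length $H$. Conversely, suppose that $w$ has a solution of length $H$, with $i_H=(0,\dots,0)$ if $H$ is finite. Then there are deterministic choices under which every run is accepting.
\end{lemma}

\begin{proof}
Consider any run. We have $\mathbf b_t\in[0,1]^m$, and so $0\le d_i(\mathbf b_t)\le m$. The finite number $Z=\sup_t|x^-_t|$ satisfies $Z\le1/4+Z/B+m$, which gives $Z\le m+1$. Fix $t\le H$ and put $p_i=\val(u_i)+B^{-|u_i|}x^-_{t+1}$. For all indices $i,i'$,
\[
|p_i-p_{i'}|\le1/4+(m+1)/B\le1/2.
\]
The difference $x^+_t-x^-_t$ is the expectation of
\begin{equation}\label{eq:gap}
p_i-p_{i'}+d_i(\mathbf b_{t+1})+d_{i'}(\mathbf b_{t+1}),
\end{equation}
where $i$ and $i'$ are drawn independently according to the choices of $x^+$ and $x^-$. If $i\ne i'$, the two distances sum to at least $\|i-i'\|_1\ge1$, so \eqref{eq:gap} is at least $1/2$. If $i=i'$, it equals $2\|i-\mathbf b_{t+1}\|_1$. The same argument applies to $y^\pm$. Hence
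\[
G_t:=(x^+_t-x^-_t)+(y^+_t-y^-_t)\ge0,
\]
with equality if and only if $\mathbf b_{t+1}\in\{0,1\}^m$ and all four registers choose the index $\mathbf b_{t+1}$ with probability one.

Since $e_t=\psi(z_{t+1})$, we have $\psi(z_t)=G_t+\psi(z_{t+1})/B$. Boundedness, or $z_{H+1}=0$, now yields
\[
\psi(z_1)=\sum_{t=1}^{H}B^{1-t}G_t.
\]
Moreover, if all $G_t$ vanish and we set $i_t=\mathbf b_{t+1}$, then unfolding \eqref{eq:run} gives
\begin{equation}\label{eq:honest}
x^-_1=\val(u_{i_1}u_{i_2}\cdots),\qquad y^-_1=\val(v_{i_1}v_{i_2}\cdots).
\end{equation}

In an accepting run, adding the two inequalities gives $\psi(z_1)\le0$. So all $G_t$ vanish, $\psi(z_1)=0$, and $x^-_1=\val(w)+B^{-|w|}y^-_1$. By \eqref{eq:honest} and the injectivity of $\val$, the sequence $(i_t)$ is a solution.

Conversely, given a solution, let $x^\pm$ and $y^\pm$ choose $i_t$ at time $t$. For $t<H$, let the bit registers choose $\mathbf b_{t+1}=i_t$; their choices at time $1$ are arbitrary. If $H$ is finite, $\mathbf b_{H+1}=i_H$ holds by assumption. All $G_t$ vanish, and \eqref{eq:honest} gives $f_\pm(z_1)=0$.
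\end{proof}

\paragraph{The MDP.}
Assign weights $\omega(b_j)=B^{-1}$, $\omega(x^\pm)=\omega(y^\pm)=B^{-2}$, and $\omega(e)=B^{-3}$. Call an affine function $f(z)=c_0+\sum_rc_rz(r)$ \emph{small} if
\[
\|f\|:=|c_0|+\sum_{r\in X}|c_r|/\omega(r)\le\gamma/N.
\]
For $f\in F_r$, the quantity $\|\omega(r)f\|$ is at most $1/B$ for a bit register, $(m+2)/B$ for $x^\pm$ and $y^\pm$, and $5/B$ for $e$. Each bound is at most $N/B\le\gamma/N$, so $\omega(r)f$ is small.

The \emph{core} of the MDP consists of the $N$ states $X\cup\{s^\circ,s^\bullet\}$. A small function $f$ defines a probability distribution on the core by
\[
P_f(r)=\frac1N+\frac{c_r}{\gamma\,\omega(r)},\qquad
P_f(s^\bullet)=\frac1N+c_0,\qquad
P_f(s^\circ)=\frac1N-c_0-\sum_{r\in X}\frac{c_r}{\gamma\,\omega(r)}.
\]
Let $\varphi=1/(\gamma-\beta)$. Put $\Phi(s^\bullet)=\varphi$, and $\Phi(s)=0$ for every other state, including those added later. An \emph{$f$-action} at a state $s$ has transition distribution $P_f$ and reward
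\[
\Phi(s)-\beta\sum_{s'}P_f(s')\Phi(s')=\Phi(s)-\beta\varphi P_f(s^\bullet).
\]
Each register $r$ has one $\omega(r)f$-action for every $f\in F_r$. The states $s^\circ$ and $s^\bullet$ have only a $0$-action. For a dynamic policy, define
\[
z_t(r)=\big(V_{\gamma,t}(r)-V_{\gamma,t}(s^\circ)\big)/\omega(r).
\]

\begin{lemma}\label{lem:embed}
Consider any MDP containing this core and any dynamic policy, possibly randomized. For every $f$-action $a$ at a state $s$ and every time $t$:
\begin{enumerate}
\item[(i)] $Q_{\beta,t}(s,a)=\Phi(s)$;
\item[(ii)] if $s\ne s^\bullet$, then $Q_{\gamma,t}(s,a)=V_{\gamma,t}(s^\circ)+f(z_{t+1})$.
\end{enumerate}
In particular, $(z_t)_{t\ge1}$ is an infinite run whose choices are those of the policy.
\end{lemma}

\begin{proof}
After $a$, the process stays in the core. Its expected $\beta$-discounted reward is the expectation of the telescoping sum $\sum_j\beta^j(\Phi(s_{t+j})-\beta\Phi(s_{t+j+1}))$, which proves (i).

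The states $s^\bullet$ and $s^\circ$ have the same transitions, and their rewards differ by $\varphi$. Therefore $V_{\gamma,t+1}(s^\bullet)-V_{\gamma,t+1}(s^\circ)=\varphi$. As the numbers $P_f(s')-1/N$ sum to zero over the core,
\begin{align*}
Q_{\gamma,t}(s,a)-V_{\gamma,t}(s^\circ)
&=-\beta\varphi c_0+\gamma\sum_{s'}\Big(P_f(s')-\frac1N\Big)\big(V_{\gamma,t+1}(s')-V_{\gamma,t+1}(s^\circ)\big)\\
&=(\gamma-\beta)\varphi c_0+\sum_{r\in X}c_rz_{t+1}(r)=f(z_{t+1}).
\end{align*}
This proves (ii). Averaging over the action chosen at a register gives \eqref{eq:run}, and $(z_t)$ is bounded because $\gamma<1$.
\end{proof}

The upper bound follows from compactness.

\begin{lemma}\label{lem:upper}
For every computable discount function $g$, both variants of $\SPES(g)$ are in $\Pi^0_1$, uniformly in a program for $g$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:upper}, it remains to prove hardness. Build the core from the list in Lemma~\ref{lem:words}(a). The coefficients of $f_\pm$ are bounded independently of $w$, so we can fix a rational $\lambda>0$ such that $\lambda f_\pm$ are always small. Add a state $\sstart$ with a $0$-action $a^\dag$, a $\lambda f_+$-action $a_+$, and a $\lambda f_-$-action $a_-$. Only $a_\pm$ depend on $w$.

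By Lemma~\ref{lem:embed}(i), every player $t\ge1$ is indifferent between all actions in every state. So a dynamic policy is an SPE if and only if $\pi_0$ is a best response. By Lemma~\ref{lem:embed}(ii),
\begin{equation}\label{eq:test}
Q_{\gamma,0}(\sstart,a_\pm)-Q_{\gamma,0}(\sstart,a^\dag)=\lambda f_\pm(z_1).
\end{equation}
Thus $a^\dag$ is a best response exactly when the run is accepting. By Lemma~\ref{lem:sync}, an SPE starting with $a^\dag$, even a randomized one, gives an infinite solution for $w$. Conversely, an infinite solution gives a deterministic SPE starting with $a^\dag$.
\end{proof}

\paragraph{Remark.}
The eventually constant SPEs constructed by \citet{gan2023} do not account for all equilibrium first actions, and neither do eventually periodic ones. For the function $g$ above, deterministic eventually periodic policies can be enumerated and checked in rational arithmetic. If every yes-instance had such a witness, the problem would be in $\Sigma^0_1\cap\Pi^0_1$ and hence decidable.

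\section{A Dichotomy for Fixed Discount Functions}

We next determine how far the undecidability extends. Call $g$ \emph{eventually monotone} if it is non-increasing from some time on, or non-decreasing from some time on.

\begin{theorem}\label{thm:dichotomy}
Let $g$ be a computable, eventually monotone discount function with a rational limit $\gamma^*<1$. If $g$ is eventually constant, $g(0)>0$, and $g$ takes a value outside $\{0,\gamma^*\}$, then $\SPES(g)$ is $\Pi^0_1$-complete. Otherwise it is decidable.
\end{theorem}

\subsection{Proof of the Undecidable Case}

Membership is Lemma~\ref{lem:upper}. For hardness, we delay entry into the core until $g$ has become constant. Let $\beta=\gamma^*$. If $g(0)\ne\beta$, put $\tau=0$. Otherwise $\beta=g(0)>0$, and we pick $\tau\ge1$ with $g(\tau)\notin\{0,\beta\}$. Let $\gamma=g(\tau)$, and fix $T\ge\tau+2$ such that $g(t)=\beta$ for all $t\ge T$.

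Take the core from Theorem~\ref{thm:main} for $\gamma$ and $\beta$. Add a state $\hat s$ with actions $a_0,a_+,a_-$, associated with $f=0,\lambda f_+,\lambda f_-$ respectively. Each action starts its own deterministic path of $T-\tau$ steps, ending in a state whose only action is an $f$-action. Rewards on these paths are zero, except that the first two rewards for $a_\pm$ are $-\gamma\varphi$ and $\varphi$. These two rewards have discounted sum $0$ under $\gamma$ and $-1$ under $\beta$. By Lemma~\ref{lem:embed}, for every policy and every $t$,
\begin{gather*}
Q_{\gamma,\tau}(\hat s,a_\pm)-Q_{\gamma,\tau}(\hat s,a_0)=\gamma^{T-\tau}\lambda f_\pm(z_{T+1}),\\
Q_{\beta,t}(\hat s,a_0)=0,\qquad Q_{\beta,t}(\hat s,a_\pm)=-1.
\end{gather*}
If $\tau=0$, let $\sstart=\hat s$ and $a^\dag=a_0$. Otherwise, add a state $\sstart$ with two actions. The action $a^\dag$ starts a zero-reward path that reaches $\hat s$ in $\tau$ steps, and the other pays $0$ and enters a zero-reward sink. Since $g(0)=\beta>0$, player $0$ finds $a^\dag$ optimal exactly when player $\tau$ surely takes $a_0$ at $\hat s$.

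In both cases, an SPE starting with $a^\dag$ has $f_\pm(z_{T+1})\le0$. Lemma~\ref{lem:sync}, applied to $(z_{T+t})_{t\ge1}$, gives an infinite solution for $w$. Conversely, given a solution, let the players $t>T$ make the choices of Lemma~\ref{lem:sync} in the core, and take $a_0$ at $\hat s$ and $a^\dag$ at $\sstart$. These are best responses under $\beta$. Backward induction, with ties broken in favor of $a_0$ and $a^\dag$, completes them to an SPE starting with $a^\dag$. \qed

\subsection{Proof of the Decidable Case}

We show that tie-breaking in the tail cannot affect the answer. For a static policy $\pi^*$ and a dynamic policy $\ppi$, define the \emph{gap} and the \emph{loss} by
\[
\Delta_\eta(s,a)=V^{\pi^*}_\eta(s)-Q^{\pi^*}_\eta(s,a),\qquad
L_{\eta,t}(s)=V^{\pi^*}_\eta(s)-V^\ppi_{\eta,t}(s).
\]
The definitions give $V^{\pi^*}_\eta(s)-Q^\ppi_{\eta,t}(s,a)=\Delta_\eta(s,a)+\eta\sum_{s'}P(s,a,s')L_{\eta,t+1}(s')$. Unfolding this identity yields
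\begin{equation}\label{eq:loss}
L_{\eta,t}(s)=\mathbb E\Big[\sum_{j\ge0}\eta^j\Delta_\eta(s_{t+j},a_{t+j})\,\Big|\,s_t=s,\ppi\Big].
\end{equation}
In an SPE, player $t$ does at least as well as with the action $\pi^*(s)$, whose gap is zero. Hence
\begin{equation}\label{eq:contract}
L_{g(t),t}(s)\le g(t)\max_{s'}L_{g(t),t+1}(s').
\end{equation}

\begin{lemma}\label{lem:constant}
Suppose that $g(t)=\gamma^*$ for all $t\ge T$, and let $\pi^*\in\Pi^*_{\gamma^*}$. Every SPE $\ppi$ satisfies $V^\ppi_{\gamma^*,T}=V^{\pi^*}_{\gamma^*}$. If $\gamma^*\notin\Gamma$, it satisfies $V^\ppi_{\eta,T}=V^{\pi^*}_\eta$ for all $\eta\in[0,1)$.
\end{lemma}

\begin{proof}
The losses $L_{\gamma^*,t}(s)$ are bounded and non-negative. By \eqref{eq:contract}, their supremum over $t\ge T$ and $s$ is at most $\gamma^*$ times itself, so it is zero. By \eqref{eq:loss}, every pair $(s,a)$ with $a=\pi_t(s)$ for some $t\ge T$ has $\Delta_{\gamma^*}(s,a)=0$. Changing $\pi^*$ to play $a$ at $s$ therefore gives a policy in $\Pi^*_{\gamma^*}$. If $\gamma^*\notin\Gamma$, this policy is equivalent to $\pi^*$, so $\Delta_\eta(s,a)=0$ for all $\eta$. Then \eqref{eq:loss} gives $L_{\eta,T}=0$.
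\end{proof}

When $g$ approaches its limit from one side without reaching it, the stronger conclusion holds even if the limit is degenerate.

\begin{lemma}\label{lem:onesided}
Let $g$ be computable and eventually monotone, with a rational limit $\gamma^*<1$, and not eventually constant. From an MDP one can compute $T\ge1$ and $\pi^*$ such that $\pi^*\in\Pi^*_{g(t)}$ for all $t\ge T$, and every SPE $\ppi$ satisfies $V^\ppi_{\eta,T}=V^{\pi^*}_\eta$ for all $\eta\in[0,1)$.
\end{lemma}

To finish the proof of Theorem~\ref{thm:dichotomy}, suppose first that $g$ is not eventually constant, or that it is eventually constant with all values in $\{0,\gamma^*\}$. Lemma~\ref{lem:onesided} or Lemma~\ref{lem:constant}, respectively, provides $T\ge1$ and $\pi^*$. In any SPE, replace $\pi_t$ by $\pi^*$ for all $t\ge T$. The players $t\ge T$ then act optimally, and $Q_{g(t),t}$ is unchanged for every $t<T$. So the result is again an SPE. It therefore suffices to enumerate the finitely many prefixes $(\pi_0,\dots,\pi_{T-1})$, continue each with $\pi^*$, and check the players $t<T$ in rational arithmetic.

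In the remaining case, $g$ is eventually constant and $g(0)=0$. An SPE exists by backward induction from an optimal static tail, and $a^\dag$ starts one exactly when it maximizes $R(\sstart,\cdot)$. \qed

\section{Complexity under a Non-Degenerate Limit}\label{sec:nexp}

We now let $g$ be part of the input. A \emph{step function} is specified by finitely many values and the times at which the value changes, all in binary. For such functions, the assumption $\lim_tg(t)\notin\Gamma$ of \citet{gan2023} restores decidability.

\begin{theorem}\label{thm:nexp}
For step functions with $\lim_tg(t)\notin\Gamma$, \SPES{} is NEXPTIME-complete. For any fixed distinct rationals $\gamma,\beta\in(0,1)$, hardness holds with a fixed number of states and
\[
g(0)=\gamma,\qquad g(t)=\beta\ \ (1\le t\le T),\qquad g(t)=0\ \ (t>T).
\]
For step functions with $\lim_tg(t)\notin\Gamma$ that change value at most once, the problem is in EXPTIME.
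\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $g(t)=\gamma^*$ for $t\ge T'$, where $T'\ge1$ has polynomial bit-size, and compute $\pi^*\in\Pi^*_{\gamma^*}$. By Lemma~\ref{lem:constant}, we may assume that $\pi^*$ is played from time $T'$ on. Guess $\pi_0,\dots,\pi_{T'-1}$. For each value $\eta$ of $g$, compute $V_{\eta,t}$ backwards from $V^{\pi^*}_\eta$, and check the SPE conditions and the first action. All numbers have bit-size polynomial in $T'$ and the input size, so this takes exponential time. If $g$ changes at most once, we can choose $T'$ so that the players $t<T'$ share one factor. Their values are then determined by value iteration, and no guessing is needed.

\emph{Lower bound.} Given $\xi$, compute $(w,H)$ as in Lemma~\ref{lem:words}(b), and let $T=H$. Build the MDP of Theorem~\ref{thm:main} from the list in that part of the lemma. To end the run at time $T$, we adapt the exit action of \citet{gan2023}. At each of the existing states $s$, add an action that pays $\Phi(s)+U$ and moves to a new state. The only action there pays $-W$ and enters a zero-reward sink. Under a factor $\eta$, exiting is worth $\Phi(s)+\kappa_\eta$, where $\kappa_\eta=U-\eta W$. Let $U=|\varphi|+1$, and fix an integer $W$ so large that
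\[
\kappa_\beta<0\qquad\text{and}\qquad\kappa_\gamma<-|\varphi|/(1-\gamma)^2.
\]

An $f$-action at $s$ pays at most $\Phi(s)+|\varphi|$. So exiting is the unique action with the highest immediate reward wherever it is available. Hence $\Pi^*_0$ is a singleton and $0\notin\Gamma$. In every SPE the players $t>T$ exit, which gives $V_{\eta,T+1}(s)=\Phi(s)+\kappa_\eta$ on the core.

By backward induction over $t=T,\dots,1$, every $f$-action $a$ at $s$ satisfies
\[
Q_{\beta,t}(s,a)=\Phi(s)+\beta^{T+1-t}\kappa_\beta>\Phi(s)+\kappa_\beta.
\]
The SPE conditions for players $1,\dots,T$ thus say exactly that they do not exit. Consequently $z_{T+1}=0$, and $V_{\gamma,t}(s^\bullet)-V_{\gamma,t}(s^\circ)=\varphi$ for $1\le t\le T+1$. The computation in Lemma~\ref{lem:embed}(ii) then shows that $(z_t)$ is a run of length $T$ and that \eqref{eq:test} still holds.

Finally, player $0$ prefers $a^\dag$ to exiting. The rewards of $f$-actions and the values of $\Phi$ are at most $|\varphi|$ in absolute value, so
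\[
Q_{\gamma,0}(\sstart,a^\dag)\ge-\frac{|\varphi|}{1-\gamma}+\gamma^{T+1}\kappa_\gamma\ge-\frac{|\varphi|}{1-\gamma}+\gamma\kappa_\gamma>\kappa_\gamma.
\]
Hence $a^\dag$ starts an SPE exactly when some run of length $T$ is accepting. By Lemmas~\ref{lem:sync} and~\ref{lem:words}(b), this holds exactly when $\xi\in\mathcal L$. The reduction takes polynomial time, since only $a_\pm$ and $T$ depend on $\xi$.
\end{proof}

The instances that Gan et al.\ use for Theorem~\ref{thm:gan} have a unique myopically optimal action in every state, so their limit $0$ is non-degenerate. Their bound is therefore tight for down-step functions with a non-degenerate limit.

\section{Conclusion}

\SPES{} is $\Pi^0_1$-complete for every fixed down-step function, and NEXPTIME-complete for step functions with a non-degenerate limit. Both lower bounds come from ties among later players that matter to an earlier one. The reductions use stochastic transitions and the fact that policies depend only on time and state, so they do not settle the problem for deterministic MDPs or history-dependent policies. The dichotomy also leaves open discount functions that tend to $1$ or oscillate around their limit.

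\appendix

\section{Undecidability of \SPES}

\begin{proof}[Proof of Lemma~\ref{lem:words}]
This is the textbook construction \citep{sipser2012}, which we include to obtain the exact form stated. Take a one-tape Turing machine that never moves left from its first cell. A \emph{configuration} is a word $\alpha q\alpha'\#$, where $q$ is a machine state and $\alpha,\alpha'$ are tape words. For input $\xi$, let $w=C_0=q_{\mathrm{init}}\xi\#$. Introduce the following rewriting rules:
\begin{itemize}
\item $qa\to a'q'$ for each transition that reads $a$ in state $q$, writes $a'$, enters $q'$, and moves right;
\item $cqa\to q'ca'$ for each such transition that moves left instead, and each tape symbol $c$;
\item $q\#\to q\sqcup\#$ for each state $q$, where $\sqcup$ is the blank.
\end{itemize}
The list contains each rule as a pair (left side, right side). It also contains the copy pairs $(c,c)$ for all tape symbols $c$, and the copy pair $(\#,\#)$, which receives the index $(0,\dots,0)$. For part (b) only, we add the rules $c\,\qacc\to\qacc$ and $\qacc c\to\qacc$ for the accepting state $\qacc$ and all tape symbols $c$, and the \emph{final pair} $(\qacc\#\#,\#)$. All symbols are numbered from $1$ to $D$.

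Call the concatenated first components of a sequence of pairs its \emph{top}, and the concatenated second components its \emph{bottom}. A rewriting step $C\to C'$ gives a block of at most $|C|$ pairs with top $C$ and bottom $C'$.

Conversely, consider a solution for $w$. Suppose that an initial segment has top $C_0\cdots C_{j-1}$ and bottom $C_1\cdots C_j$ for a derivation $C_0\to\dots\to C_j$, as the empty segment does for $j=0$. Then the top of the remainder begins with $C_j$. Cut the remainder after the first pair containing $\#$. If this is the final pair, then $C_j$ contains $\qacc$. Otherwise the block has top exactly $C_j$. Since $C_j$ contains one state symbol, the block consists of one rule and some copy pairs. Its bottom is therefore a configuration $C_{j+1}$ with $C_j\to C_{j+1}$. By induction, either the final pair is used and the derivation reaches $\qacc$, or both the derivation and the solution are infinite.

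For (a), use a deterministic machine whose halting set is $\Sigma^0_1$-complete. There is no final pair, so infinite solutions exist exactly when infinite derivations do. The third kind of rule cannot be applied twice in a row. Hence an infinite derivation exists exactly when the machine does not halt on $\xi$.

For (b), use a nondeterministic machine that accepts a NEXPTIME-complete language $\mathcal L$ within $\theta=2^{p(|\xi|)}\ge|w|$ steps, where $p$ is a polynomial. A finite solution gives a derivation reaching $\qacc$, and so $\xi\in\mathcal L$. If $\xi\in\mathcal L$, there is a derivation from $w$ to $\qacc\#$ with $O(\theta)$ steps and configurations of length $O(\theta)$. Its blocks, followed by the final pair, form a solution of length less than $H=K\theta^2$, for a fixed integer $K$. Appending copies of $(\#,\#)$ brings the length to exactly $H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
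Let $M=\max|R(s,a)|$. Define $V^h_t$ and $Q^h_t$ like $V_{g(t),t}$ and $Q_{g(t),t}$, but omit the rewards after time $t+h$. The error is at most $\delta_{t,h}=Mg(t)^{h+1}/(1-g(t))$. Let $E_h$ be the set of dynamic policies that start with $a^\dag$ and satisfy
\[
V^h_t(s)\ge Q^h_t(s,a)-2\delta_{t,h}\qquad\text{for all }t\le h,\ s\in S,\ a\in A_s.
\]
Since $\delta_{t,h}\to0$ for each fixed $t$, the set $\bigcap_hE_h$ consists exactly of the SPEs starting with $a^\dag$. In both variants, the space of dynamic policies is compact in the product topology and each $E_h$ is closed. So the instance is a no-instance exactly when $E_0\cap\dots\cap E_h$ is empty for some $h$. This condition involves only $\pi_0,\dots,\pi_{2h}$. It is decidable by enumeration in the deterministic variant, and by the decidability of the first-order theory of the reals in the randomized variant.
\end{proof}

\section{Discount Functions That Do Not Reach Their Limit}

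\begin{proof}[Proof of Lemma~\ref{lem:onesided}]
There are a fixed time $t_0\ge1$ and a sign $\sigma\in\{-1,1\}$ such that $g(t)=\gamma^*+\sigma\epsilon_t$ for $t\ge t_0$, where $\epsilon_t>0$ is non-increasing and tends to zero. Write $\eta=\gamma^*+\sigma\epsilon$ and $\bar\eta=(1+\gamma^*)/2$. We consider only those $\epsilon>0$ for which $\eta\in[0,\bar\eta]$.

\emph{Choice of $\pi^*$.} By Cramer's rule, the gaps of a static policy are computable rational functions of $\eta$, with rational coefficients and no poles in $[0,1)$. Some static policy $\pi^*$ is optimal along a sequence $\epsilon\downarrow0$. For this policy, each pair $(s,a)$ either has gap identically zero, in which case we say it has order $\infty$, or satisfies
\[
\Delta_\eta(s,a)=c(s,a)\epsilon^{k}+O(\epsilon^{k+1})
\]
with $c(s,a)>0$, in which case it has order $k$. We find a policy with this property by enumeration. If all orders are infinite, \eqref{eq:loss} proves the lemma with $T=t_0$. Otherwise, let $c_{\min}$ and $c_{\max}$ be the least and greatest of the coefficients $c(s,a)$.

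\emph{Choice of $T$.} For each finite order $k$ that occurs, put $c_k(s,a)=c(s,a)$ on pairs of order $k$, and $c_k(s,a)=0$ on pairs of higher order. On these pairs, $(\epsilon^{-k}\Delta_\eta-c_k)/\epsilon$ is a rational function with no pole on the closure of the range of $\epsilon$. So we can compute a rational $K_1$ such that, for all these $k$ and all pairs of order at least $k$,
\begin{equation}\label{eq:taylor}
|\epsilon^{-k}\Delta_\eta(s,a)-c_k(s,a)|\le K_1\epsilon.
\end{equation}
Let $K_2=K_1/(1-\bar\eta)+c_{\max}/(1-\bar\eta)^2$. Search for $T\ge t_0$ with
\[
g(T)\le\bar\eta\qquad\text{and}\qquad 2K_2\epsilon_T<(1-\bar\eta)c_{\min}.
\]
For $t\ge T$ we have $g(t)\le\bar\eta$ and $K_1\epsilon_t<c_{\min}$. By \eqref{eq:taylor}, all gaps at $g(t)$ are non-negative, so $\pi^*\in\Pi^*_{g(t)}$.

\emph{The tail of an SPE.} Suppose that an SPE $\ppi$ uses a pair $(s,\pi_t(s))$ of finite order at some time $t\ge T$. Let $k$ be the least order of any pair used from time $T$ on. For $t\ge T$, define
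\[
\Lambda_t(s)=\mathbb E\Big[\sum_{j\ge0}(\gamma^*)^jc_k(s_{t+j},a_{t+j})\,\Big|\,s_t=s,\ppi\Big],\qquad
\Lambda=\sup_{t\ge T,\ s\in S}\Lambda_t(s).
\]
A pair of order $k$ is used, so $c_{\min}\le\Lambda<\infty$. We also have $\sum_j|\eta^j-(\gamma^*)^j|\le\epsilon/(1-\bar\eta)^2$. Together with \eqref{eq:loss} and \eqref{eq:taylor}, this gives
\[
|\epsilon^{-k}L_{\eta,t}(s)-\Lambda_t(s)|\le K_2\epsilon\qquad(t\ge T).
\]
Apply this estimate with $\epsilon=\epsilon_t$ to both sides of \eqref{eq:contract}. We obtain $\Lambda_t(s)\le\bar\eta\Lambda+2K_2\epsilon_T$ for all $t\ge T$ and $s$. Hence $\Lambda\le2K_2\epsilon_T/(1-\bar\eta)<c_{\min}$, a contradiction. So every pair used from time $T$ on has gap identically zero, and \eqref{eq:loss} gives $L_{\eta,T}=0$ for all $\eta\in[0,1)$.
\end{proof}

\end{document}
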